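# Universal Feature Selection Beyond Locality and Symmetry: A Reverse Water-Filling Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Han proposed that second-moment symmetry of the attribute prior suffices for the universal optimality of singular value decomposition (SVD) features. We show that this fails for attributes with $m\ge3$ values: under exact second-moment symmetry, SVD features can have error exponent zero. We then prove that for log-concave priors the proposal holds up to a constant factor, and that neither symmetry in the data alphabet nor the local regime is needed. For attributes with bounded likelihood ratios, observed through an arbitrary channel, the optimal exponent of $k$ features has the order of the Gaussian distortion-rate function of the top $k$ squared singular values at rate $2\log m$. SVD features attain this order. The constants do not depend on the alphabets, the channel, $k$ or $m$. The main step is a birthday theorem for the closest pair of columns of a log-concave random matrix, with no independence assumption.

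**Index Terms.** Universal feature selection, error exponents, weak spherical symmetry, log-concave measures, reverse water-filling.

## I. Introduction

Features often have to be chosen before the inference task is known. In the framework of Huang, Makur, Wornell and Zheng [2] (see also [3]), the task is to infer a latent attribute drawn from a prior, and features are scored by their average error exponent. When the attribute is infinitesimally weak and the prior is rotation invariant, the best features are singular vectors of the canonical dependence matrix.

Tang and Han [1] asked how much of this survives noise and directional preference. They argued that only the second moments of the prior should matter. For binary attributes the local exponent is a quadratic form, so this is true. For an $m$-valued attribute, the exponent is set by the least distinguishable of $\binom m2$ dependent pairs, and second moments do not control such a minimum in general. This paper shows that they do control it when the prior is log-concave, for example uniform on a convex set of attributes.

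Our contributions are the following.

- A counterexample to the sufficiency of second-moment symmetry (Example 1).
- The optimal exponent, up to dimension-free constants, for log-concave priors with arbitrary directional preference and outside the local regime, together with its attainment by SVD features (Theorem 1). The additive formula stated in [1], [2] is replaced by reverse water-filling.
- A guarantee for features computed from noisy data alone, at non-vanishing noise (Theorem 2).
- A closest-pair theorem for jointly log-concave points (Theorem 3).

For independent points in fixed dimension, the closest pair is classical [5], and the doubled rate is familiar from minimum distances of random codes [6]. Our lower bounds rest on the slicing theorem of Klartag and Lehec [4]. Its links with small-ball probabilities, entropy and rate-distortion theory are developed in [7]–[10]. Arnese and Lacker [11] prove approximate independence of typical low-dimensional coordinate marginals of log-concave measures. Our upper bound must instead use all $m$ points, at distances as small as $m^{-2}$. It borrows the Gaussian observation underlying stochastic localization [12], and the use of finite covers against adaptive sequences with bounded densities from smoothed online learning [13].

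## II. Preliminaries

Alphabets are finite, marginals are strictly positive, and logarithms are natural. The letters $c,C$ denote positive absolute constants, and $c_\kappa,C_\kappa$ depend only on $\kappa$. We write $|\cdot|$ for the Euclidean or Frobenius norm.

For an attribute $U\in\{1,\dots,m\}$ of $X$, with $m\ge2$, and a further variable $Z$, the *information matrix* and the *canonical dependence matrix* are
$$
\Phi^{X|U}_{x,u}=\frac{P_{X|U}(x|u)-P_X(x)}{\sqrt{P_X(x)}},\qquad
(\tilde B_{X,Z})_{z,x}=\frac{P_{X,Z}(x,z)-P_X(x)P_Z(z)}{\sqrt{P_X(x)P_Z(z)}} .
$$
Unlike [1], we do not factor out a small parameter $\epsilon$. If $U\leftrightarrow X\leftrightarrow Z$, then $\Phi^{Z|U}=\tilde B_{X,Z}\Phi^{X|U}$. Features $g:\mathcal Z\to\mathbb R^k$ are *normalized* if they have mean $0$ and covariance $I$ under $P_Z$. Their *feature vectors* $\sqrt{P_Z}\,g_i$ are the columns of a matrix $\Psi$.

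For $s\in[0,\infty)^k$, define
$$
D_m(s)=\min\Big\{\sum_i s_id_i:\ 0<d_i\le1,\ \prod_i d_i\ge m^{-4}\Big\}.\tag{1}
$$
This is the distortion-rate function of $N(0,\operatorname{diag}s)$ at rate $2\log m$. It is monotone and homogeneous in $s$. For $s\ne0$, reverse water-filling [14] gives
$$
D_m(s)=\sum_i\min\{s_i,\theta\},\qquad\text{where }\prod_i\max\{1,s_i/\theta\}=m^4.\tag{2}
$$

A random vector or matrix is *log-concave* if it has a log-concave density on the affine hull of its support. We use the following known facts.

**(F1)** Log-concavity is preserved by linear images, marginalization and conditioning on convex sets. For log-concave $\xi$, a seminorm $\|\cdot\|$ and $p\ge2$, we have $(\mathbb E\|\xi\|^p)^{1/p}\le Cp(\mathbb E\|\xi\|^2)^{1/2}$ [15].

**(F2)** There is an absolute constant $L\ge1$ such that a log-concave density on $\mathbb R^d$ with covariance $\Sigma$ is bounded by $L^d(\det\Sigma)^{-1/2}$. This is the slicing theorem [4]. Conversely, every density with covariance $\Sigma$ has supremum at least $\det(2\pi e\Sigma)^{-1/2}$, since Gaussians maximize entropy.

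**(F3)** For log-concave $\xi$ and $p\ge1$, Paouris' inequality [16] gives
$$(\mathbb E|\xi|^p)^{1/p}\le C\Big(\mathbb E|\xi|+p\sup_{|a|=1}(\mathbb E\langle a,\xi\rangle^2)^{1/2}\Big).$$

**(F4)** Suppose the density of $\xi$ on an affine subspace is $e^{-|x|^2/2}$ times a log-concave function. Then every 1-Lipschitz function $\zeta$ of $\xi$ satisfies $\mathbb Ee^{x(\zeta-\mathbb E\zeta)}\le e^{x^2/2}$ for all real $x$ [17]. In particular, $\operatorname{Cov}\xi\preceq I$.

## III. Problem Setup

We use the model of [1]. The chain $U\leftrightarrow X\leftrightarrow Y\leftrightarrow V$ is observed through independent channels $X\to\hat X$ and $Y\to\hat Y$ that preserve the alphabets. Each of the four inference problems, $U$ or $V$ from $\hat X$ or $\hat Y$, has the form
$$U\leftrightarrow X\leftrightarrow Z,$$
where $P_{X,Z}$ is fixed and $\Phi=\Phi^{X|U}$ is drawn from a prior. Decisions use the empirical mean of $g$ over $N$ i.i.d. samples from $P_u=P_{Z|U}(\cdot|u)$.

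The rate function of this mean under a distribution $P$ is
$$
I_P(y)=\min\{D_{\rm KL}(R\|P):\mathbb E_Rg=y\}=\sup_w\{w^{\rm T}y-\log\mathbb E_Pe^{w^{\rm T}g}\}.
$$
The pairwise and average error exponents are
$$
E_g(P,Q)=\min_y\max\{I_P(y),I_Q(y)\},\qquad
\bar E^{U|Z}(g)=\mathbb E\min_{u\ne v}E_g(P_u,P_v).\tag{3}
$$
By Sanov's theorem, the rule that chooses the $u$ with the smallest $I_{P_u}$ attains $\min_{u\ne v}E_g(P_u,P_v)$. No rule that tolerates a fixed, arbitrarily small perturbation of the mean does better. Some such convention is necessary, since one real number read with infinite precision can encode the whole empirical distribution. When $\Phi$ has size $\epsilon\to0$,
$$E_g(P_u,P_v)=\tfrac18|\mathbb E_{P_u}g-\mathbb E_{P_v}g|^2+o(\epsilon^2),$$
which is the expression used in [1], [2].

Theorem 3 of [1] asserts that, as $\epsilon\to0$, the SVD features maximize $\bar E^{U|\hat Y}$, with value
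$$
C_U\,\epsilon^2\sum_{i\le k}\sigma_i^2(\tilde B_{\hat X,\hat Y})\tag{4}
$$
up to a remainder governed by the noise and the asymmetry. Here $C_U$ does not depend on $k$. This extends [2, Proposition 5.10].

The symmetry hypothesis of [1] is that $\mathbb E(a^{\rm T}\Phi b)^2$ varies by at most $\delta$ over unit vectors $a,b$. Since $\sqrt{P_X}^{\,\rm T}\Phi=0$, a literal reading forces $\delta$ to be as large as the second moments themselves. We therefore impose it only on the directions that enter (3):
$$
0<\alpha\le\mathbb E(a^{\rm T}\Phi b)^2\le\alpha+\delta\qquad\text{for unit }a\perp\sqrt{P_X},\ b\perp\mathbf 1.\tag{5}
$$

## IV. Universal Feature Selection Framework

The proof in [1] treats the least distinguishable pair as fixed when it averages over the prior. That pair depends on $\Phi$, and the dependence matters.

**Example 1.** Let $m\ge3$, let $P_U$ be uniform, let there be no noise, and suppose $\sigma_k>\sigma_{k+1}>0$ for $\tilde B_{X,Y}$. There is a centered prior satisfying (5) with $\delta=0$ under which the top $k$ SVD features have exponent $0$, while other features have exponent of order $\epsilon^2$.

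*Proof.* Let $d=|\mathcal X|-1$. Let $\mathcal L$ be the span of the top $k$ right singular vectors, and $\mathcal L'$ its orthogonal complement in $\sqrt{P_X}^{\perp}$. Put $\Phi=\epsilon a_0b_0^{\rm T}$, where the unit vectors $a_0,b_0$ are drawn independently in one of two ways.

- With probability $k/d$, $a_0$ is uniform in $\mathcal L$, and $b_0\propto e_u-\mathbf 1/m$ with $u$ uniform.
- Otherwise, $a_0$ is uniform in $\mathcal L'$, and $b_0$ is uniform in $\mathbf 1^\perp$.

All the moments in (5) equal $\epsilon^2/(d(m-1))$. In the first case two hypotheses coincide. In the second, the top $k$ features have the same mean under every hypothesis. Their exponent is therefore always zero. In the second case, however, the $(k+1)$-th feature almost surely separates all the hypotheses. ∎

This prior is a mixture of two very different populations. Log-concavity excludes such mixtures, and it lets us drop symmetry in $\mathcal X$ altogether.

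**Definition 1.** Let $K\succeq0$ and $\kappa,\lambda\ge1$. A prior has *profile* $(K,\kappa)$ if $\mathbb E\Phi=0$ and
$$
a^{\rm T}Ka\le\mathbb E(a^{\rm T}\Phi b)^2\le\kappa\,a^{\rm T}Ka\qquad\text{for all }a\text{ and all unit }b\perp\mathbf 1 .
$$
It is *$\lambda$-bounded* if almost surely $\lambda^{-1}\le P_{X|U}(x|u)/P_X(x)\le\lambda$ for all $x,u$.

For centered priors, (5) is the case $K=\alpha\Pi$ and $\kappa=1+\delta/\alpha$, where $\Pi$ projects onto $\sqrt{P_X}^\perp$. The local regime is the limit $\lambda\to1$.

**Example 2.** Let $P_U$ be uniform. Every prior that is invariant under relabeling the values of $U$ has a profile with $\kappa=1$ and $K=\mathbb E\Phi\Phi^{\rm T}/(m-1)$, however strong its directional preference.

One log-concave instance is the uniform prior on the polytope of all 2-bounded attributes. It is not local. For uniform $P_X$, in the coordinates $P_{X|U}/P_X-1$, the polytope contains a central section of the unit cube of dimension $(|\mathcal X|-1)(m-1)$. That section has volume at least $1$ [18]. By (F2), the mean $\chi^2$-divergence of $P_{X|U}(\cdot|u)$ from $P_X$ is at least $1/(8\pi e)$.

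We now state the main result.

**Theorem 1.** *Let $U\leftrightarrow X\leftrightarrow Z$, and let the prior be log-concave and $\lambda$-bounded with profile $(K,\kappa)$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\tilde B_{X,Z}K^{1/2}$, padded with zeros, and let $1\le k<|\mathcal Z|$. Then all normalized features $g:\mathcal Z\to\mathbb R^k$ satisfy*
$$
\bar E^{U|Z}(g)\le C_\kappa\,\lambda\,D_m(\sigma_1^2,\dots,\sigma_k^2).
$$
*Normalized features $g^*$ whose feature vectors are the top $k$ left singular vectors satisfy*
$$
\bar E^{U|Z}(g^*)\ge\frac c\lambda\,D_m(\sigma_1^2,\dots,\sigma_k^2).
$$

The features $g^*$ depend only on $P_{X,Z}$ and $K$. Under (5), the distribution of the noisy data is enough.

**Theorem 2.** *Suppose the priors of $U$ and $V$ are centered, log-concave and $\lambda$-bounded, and each satisfies (5) with $1+\delta/\alpha\le\kappa$. Suppose that $\sigma_{|\mathcal X|-1}(\tilde B_{X,\hat X})$ and $\sigma_{|\mathcal Y|-1}(\tilde B_{Y,\hat Y})$ are at least $\omega>0$. For $k<\min\{|\mathcal X|,|\mathcal Y|\}$, the top $k$ SVD features of $\tilde B_{\hat X,\hat Y}$ simultaneously attain at least a fraction $c_\kappa\omega^3/\lambda^2$ of each of the four optimal exponents.*

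The geometric statement behind both results is the following.

**Theorem 3.** *Let $\Xi=(\xi_1,\dots,\xi_m)$ be a centered log-concave $k\times m$ matrix with $1\le\mathbb E(a^{\rm T}\Xi b)^2\le\kappa$ for all unit $a$ and all unit $b\perp\mathbf 1$. For every $s\in(0,\infty)^k$,*
$$
c\,D_m(s)\ \le\ \mathbb E\min_{u\ne v}\sum_{i=1}^k s_i\big(\xi_u(i)-\xi_v(i)\big)^2\ \le\ C_\kappa D_m(s).
$$

**Remark 1.** From (1), $\sum_is_i-4\max_is_i\log m\le D_m(s)\le\sum_is_i$. So the additive formula has the right order once the effective rank exceeds $8\log m$. In general it does not. For $Z=X$ and a prior uniform on a small Frobenius ball of feasible matrices, the exponent has order $\alpha km^{-4/k}$. Thus (4) fails for large $m$ even under exact rotation invariance, although the local optimality of SVD features in that case survives by interlacing.

The law also determines how many features are needed. If $\sigma_i^2=i^{-\beta}$ with $\beta>1$, then (4) saturates after boundedly many features. The true exponent saturates, at order $(\log m)^{1-\beta}$, only when $k$ has order $\log m$.

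**Remark 2.** A constant factor must be lost. Take $m=|\mathcal X|=3$, $k=1$ and $\Phi=\epsilon(\psi_1b_1^{\rm T}+\psi_2b_2^{\rm T})$, where $\psi_1,\psi_2$ are the right singular vectors of $\tilde B_{X,Z}$. Let $b_1,b_2$ be independent and isotropic in $\mathbf 1^\perp$, uniform on a permutation-invariant triangle and on a disc, respectively. This prior is log-concave with $\delta=0$.

The mean squared smallest gap between coordinates of $b_1$ is $2/9$, as it is for three i.i.d. standard exponentials. For $b_2$ it is $\frac{24}\pi\int_0^{\pi/6}\sin^2x\,dx=2-3\sqrt3/\pi$. For small $\epsilon$ and $\sigma_2$ close to $\sigma_1$, the second feature therefore beats the first by a factor above $1.55$.

**Remark 3.** The slicing theorem cannot be avoided, because the lower bound in Theorem 3 implies it. Let the columns be i.i.d. uniform on a centered convex body $\mathcal K\subset\mathbb R^k$ with covariance $I$. For small $x$, the classical birthday bound over cubes of side $x$ shows that all squared distances exceed $kx^2$ with probability at most $\exp(-m^2x^k/(8\operatorname{vol}\mathcal K))$. For large $m$, this gives $ckm^{-4/k}\le Ck(\operatorname{vol}\mathcal K/m^2)^{2/k}$. Hence $(\operatorname{vol}\mathcal K)^{1/k}$ is bounded below by an absolute constant.

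The first lemma replaces the local expansion.

**Lemma 4.** *Let $g$ be normalized, let $\lambda^{-1}P_Z\le P,Q\le\lambda P_Z$, and put $\Delta=\mathbb E_Pg-\mathbb E_Qg$. Then $\frac12J(\Delta)\le E_g(P,Q)\le\lambda|\Delta|^2$, where $J$ is the convex function*
$$
J(\Delta)=\sup_w\big\{w^{\rm T}\Delta-2\lambda\,\mathbb E_{P_Z}[\cosh(w^{\rm T}g)-1]\big\}.
$$

*Proof.* Put $h=w^{\rm T}g$. For every $y$, using $-\log x\ge1-x$,
$$
I_P(y)+I_Q(y)\ge-\log\mathbb E_Pe^{-h}-\log\mathbb E_Qe^{h}\ge w^{\rm T}\Delta-\mathbb E_P[e^{-h}-1+h]-\mathbb E_Q[e^h-1-h].
$$
Both brackets are nonnegative, so we may replace $P$ and $Q$ by $\lambda P_Z$. This proves the lower bound.

For the upper bound, take $h=\Delta^{\rm T}g$ and $a=\mathbb E_{P_Z}h_+=\mathbb E_{P_Z}h_-$. Since $\mathbb E_{P_Z}[hg]=\Delta$, the distributions
$$R=\frac{P+h_-P_Z}{1+a},\qquad R'=\frac{Q+h_+P_Z}{1+a}$$
give $g$ the same mean. Moreover,
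$$D_{\rm KL}(R\|P)\le\chi^2(R\|P)\le\sum_z\frac{h_-(z)^2P_Z(z)^2}{P(z)}\le\lambda|\Delta|^2,$$
and the same bound holds for $R'$ and $Q$. ∎

The next lemma is the source of the water-filling. It limits how much an event of probability $m^{-2}$ can shrink a log-concave vector.

**Lemma 5.** *Let $\xi\in\mathbb R^k$ be log-concave with $\operatorname{Cov}\xi\succeq I$, and let $\mathcal A$ be an event of probability at least $m^{-2}$. Put $\Gamma=\mathbb E[\xi\xi^{\rm T}\mid\mathcal A]$ and $S=\operatorname{diag}s$. Then, with $c_0=1/(2\pi eL^2)$,*
$$
\operatorname{tr}\big(S\,\Gamma(I+\Gamma)^{-1}\big)\ge\tfrac12c_0D_m(s).
$$

*Proof.* Let $\gamma_i$ be the eigenvalues of $\Gamma$, and put $d_i=\min\{1,\gamma_i/c_0\}$. Project $\xi$ onto the span of the $q$ eigenvectors with $\gamma_i<c_0$. By (F2), the conditional density of this projection is at most $m^2L^q$. The converse part of (F2) then gives $\prod_id_i\ge m^{-4}$.

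The eigenvalues of $\Gamma(I+\Gamma)^{-1}$ are at least $c_0d_i/2$. By Birkhoff's theorem, its diagonal is a convex combination of permutations of its eigenvalues. Now apply (1). ∎

Combining the two lemmas gives achievability.

**Lemma 6.** *Under the hypotheses of Theorem 1, put $M=\tilde B_{X,Z}K\tilde B_{X,Z}^{\rm T}$. For normalized $g$, let $S=\Psi^{\rm T}M\Psi$ have eigenvalues $s$, and put $\nu^2=\max_zg(z)^{\rm T}Sg(z)$. Then*
$$\bar E^{U|Z}(g)\ge\frac{c}{\lambda+\nu}D_m(s).$$

*Proof.* Rotate the features so that $S$ is diagonal. Discard those with $s_i=0$, which cannot increase the exponent. Fix $u\ne v$ and write $\mathbb E_{P_u}g-\mathbb E_{P_v}g=S^{1/2}\xi$. Then $\xi$ is log-concave with covariance at least $2I$.

Suppose that $\mathcal A=\{J(S^{1/2}\xi)\le t\}$ has probability at least $m^{-2}$. This is a convex condition, so $\xi$ remains log-concave given $\mathcal A$. Let $\Gamma$ be as in Lemma 5 and put $\Theta=\Gamma(I+\Gamma)^{-1}$. In the definition of $J$, use
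$$w=\eta S^{1/2}(I+\Gamma)^{-1}\xi .$$
Since $\Gamma(I+\Gamma)^{-2}\preceq\Theta\preceq I$,
$$
\mathbb E[w^{\rm T}S^{1/2}\xi\mid\mathcal A]=\eta\operatorname{tr}(S\Theta),\qquad
\mathbb E[(w^{\rm T}g(z))^2\mid\mathcal A]\le\eta^2g(z)^{\rm T}S^{1/2}\Theta S^{1/2}g(z)\le\eta^2\nu^2 .
$$
By (F1) and the Taylor series of $\cosh$, there is $c_1>0$ such that every real log-concave $\zeta$ with $\mathbb E\zeta^2\le c_1^2$ satisfies $\mathbb E\cosh\zeta-1\le\mathbb E\zeta^2$. Choose $\eta=\min\{c_1/\nu,1/(4\lambda)\}$, apply this to each $w^{\rm T}g(z)$, and average over $P_Z$. By Lemma 5,
$$
t\ge(\eta-2\lambda\eta^2)\operatorname{tr}(S\Theta)\ge\tfrac14\eta c_0D_m(s).
$$
Hence for $t=\eta c_0D_m(s)/8$, the event $\mathcal A$ has probability less than $m^{-2}$. By a union bound, with probability at least $1/2$ every pair has $J>t$. Since $\lambda$-boundedness passes from $X$ to $Z$, Lemma 4 finishes the proof. ∎

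The upper bound in Theorem 3 needs a finite family of sets, one of which fits inside the bulk of any well-spread log-concave density. For a convex set $F$, write $\bar F=(F-F)/2$.

**Lemma 7.** *For each $A\ge1$ there is $A'\ge1$ with the following property. Let $j\ge1$, let $\rho=(A')^{-j}$, and let $\mathcal B\subset\mathbb R^j$ be the centered ball of radius $2\sqrt{Aj}$. Then $\operatorname{vol}(2\mathcal B)\le1/\rho$, and there is a family $\mathcal P$ of at most $e^{1/\rho}$ polytopes such that, for every log-concave density $\varphi$ with $\sup\varphi\le A^j$ and $\int|x|^2\varphi\le Aj$, some $F\in\mathcal P$ satisfies*
$$
\operatorname{vol}\bar F\ge\operatorname{vol}F\ge\rho,\qquad F+2\bar F\subset\mathcal B\cap\{\varphi\ge\rho\}.
$$

*Proof.* Take $\varphi$ upper semicontinuous. The convex set $\mathcal K=\mathcal B\cap\{\varphi\ge1/(4\operatorname{vol}\mathcal B)\}$ has probability at least $1/2$, hence volume at least $A^{-j}/2$. As in [19], the identity
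$$\int_{\mathcal K}\operatorname{vol}\big(\mathcal K\cap(2x-\mathcal K)\big)\,dx=2^{-j}(\operatorname{vol}\mathcal K)^2$$
gives a point $x$ for which the symmetric body $\mathcal V=\frac13\big((\mathcal K-x)\cap(x-\mathcal K)\big)\subset\mathcal B$ has volume at least $v=(6A)^{-j}/2$.

A symmetric body lies in a slab whose width is twice its inradius. So $\mathcal V$ contains the centered ball of radius $\tau=v/(2\operatorname{vol}_{j-1}(\mathcal B\cap e_1^\perp))$. Fix a $\tau/8$-net of $\mathcal B$ with at most $(1+32\sqrt{Aj}/\tau)^j$ points. Let $\mathcal P$ consist of the convex hulls of at most $9^j$ net points. This family does not depend on $\varphi$.

A maximal $\frac18$-separated subset $\{y_i\}$ of $\frac12\mathcal V$, in the norm of $\mathcal V$, has at most $9^j$ points. Move each $x+y_i$ to a nearest net point, and let $F$ be the convex hull of the results. Then $F\subset x+\mathcal V$ and $x+\frac12\mathcal V\subset F+\frac14\mathcal V$. Comparing support functions gives $x+\frac14\mathcal V\subset F$.

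Thus $\operatorname{vol}F\ge4^{-j}v$ and $F+2\bar F\subset x+3\mathcal V\subset\mathcal K$. The Brunn–Minkowski inequality gives $\operatorname{vol}\bar F\ge\operatorname{vol}F$. Finally, $\operatorname{vol}(2\mathcal B)$, $4\operatorname{vol}\mathcal B$, $4^j/v$ and $\log|\mathcal P|$ are all at most $(A')^j$ for a suitable $A'$. ∎

*Proof of Theorem 3.* Denote the minimum in the theorem by $\mathsf d^2$. By Lemma 5, each pair has weighted squared distance at most $c_0D_m(s)/4$ with probability less than $m^{-2}$. A union bound gives the lower estimate.

For the upper estimate, we reveal the columns one at a time and show that a new column eventually lands next to an earlier one. The constants $C_1,C_2,\dots$ and $r_0$ depend only on $\kappa$. The parameter $t\ge1$ also depends only on $\kappa$, and is chosen last, sufficiently large.

**Step 1: Raising the water level.** Subtracting the average column does not change $\mathsf d$. After doing so, $\operatorname{Cov}\xi_u\succeq I/2$, and $\mathbb E(a^{\rm T}\Xi b)^2\le\kappa|a|^2|b|^2$ for all $a,b$.

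Order $s$ decreasingly and scale it so that $\theta=1/t$ in (2). Let $j=\#\{i:s_i>1\}$ and $D'=\sum_i\min\{s_i,1\}$. Then
$$
j\le D'\le tD_m(s),\qquad\prod_{i\le j}s_i\le m^4t^{-j},\qquad m\ge t^{j/4},\qquad\sum_is_i\le m^4D'.\tag{6}
$$
It suffices to prove $\mathbb E\mathsf d^2\le C_\kappa D'$. If $j=0$, any fixed pair gives $\mathbb E\mathsf d^2\le2\kappa D'$. Assume $j\ge1$, and call the vector $h_u\in\mathbb R^j$ of the first $j$ coordinates of $\xi_u$ its *head*.

**Step 2: Selecting columns.** Suppose $p<m/(4\kappa j^2)$ columns have been selected. Let $\mathsf P$ be the orthogonal projection in $L^2$ onto the span of their $pj$ head coordinates. For each $i$ and each unit $\zeta\in L^2$, duality gives $\sum_u(\mathbb E\zeta h_u(i))^2\le\kappa$. Hence
$$\sum_u\mathbb E|\mathsf Ph_u|^2\le\kappa pj^2<m/4 .$$
Some column therefore has $\operatorname{Cov}(h_u-\mathsf Ph_u)\succeq I/4$, and we select it next.

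This produces $n=\lceil m/(4\kappa j^2)\rceil$ columns. The covariance of their joint head vector $H\in\mathbb R^{jn}$ has determinant at least $4^{-jn}$. By (F2), $H$ has density at most $(2L)^{jn}$. For large $t$, (6) gives
$$
n\ge\sqrt m\ge t^{j/8}.\tag{7}
$$

For each selected column, form $w_u$ from $\xi_u$ by multiplying coordinate $i>j$ by $\sqrt{js_i/D'}$ and leaving the head unchanged. Let $W$ be the matrix with these $n$ columns. The squared row multipliers sum to at most $2j$. So $\mathbb E|W|^2\le2\kappa jn$, and by Cauchy–Schwarz every unit linear functional of $W$ has second moment at most $2\kappa j$.

By (F3) with $p=\sqrt n$, the convex event $\{|W|^2\le C_1jn\}$ fails with probability at most $e^{-\sqrt n}$. We condition on this event in Steps 3–6. Then $W$ is still log-concave, and $H$ has density at most $(4L)^{jn}$.

**Step 3: Revealing the heads.** First reveal $\tilde W=W+G$, where $G$ is an independent standard Gaussian matrix. Then reveal the heads one at a time, and let $\mathcal F_p$ be the information after step $p$. At step $p$, choose the unrevealed column with the smallest $\mathbb E[|w_u|^2\mid\mathcal F_{p-1}]$, breaking ties by index. From now on, $w_p$ and $h_p$ refer to the column chosen at step $p$. Since $|W|^2\le C_1jn$,
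$$
\mathbb E[|w_p|^2\mid\mathcal F_{p-1}]\le2C_1j\qquad\text{for }p\le\lceil n/2\rceil.\tag{8}
$$
Because of the Gaussian observation, (F4) applies to the law of $W$ given each $\mathcal F_p$.

Let $\varphi_p$ be the density of $h_p$ given $\mathcal F_{p-1}$. It is log-concave, and $a_p=\sup\varphi_p\ge(2\pi e)^{-j/2}$ by (F2) and (F4). The order of the columns is predictable, so the chain rule and Bayes' formula give
$$
\prod_p\varphi_p(h_p)=\varphi_H(H)\,\frac{\varphi_{\tilde W|H}(\tilde W|H)}{\varphi_{\tilde W}(\tilde W)},
$$
where the subscripts indicate the respective densities. Let $W'$ be an independent copy of $W$, and $\gamma$ the standard Gaussian density. By joint convexity of $x^2/y$, the expectation of the last ratio is at most
$$
\mathbb E\int\frac{\gamma(y-W)^2}{\gamma(y-W')}\,dy=\mathbb Ee^{|W-W'|^2}\le e^{4C_1jn}.
$$
Thus $\mathbb E\prod_p\varphi_p(h_p)\le C_2^{jn}$.

If $x_0$ is a mode of $\varphi_p$, then $\sqrt{a_p\varphi_p(x)}\le\varphi_p((x+x_0)/2)$, and so $\int\sqrt{a_p\varphi_p}\le2^j$. Successive conditioning gives
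$$\mathbb E\prod_p\big(a_p/\varphi_p(h_p)\big)^{1/2}\le2^{jn}.$$
Two applications of Markov's inequality now show that $\prod_pa_p\le C_3^{jn}$, except with probability $2e^{-n}$.

Put $C_4=\max\{1,2C_1,(C_3\sqrt{2\pi e})^4\}$. Call step $p$ *good* if $p\le\lceil n/2\rceil$ and $a_p\le C_4^j$. This is determined by $\mathcal F_{p-1}$. When $\prod_pa_p\le C_3^{jn}$, the lower bound on each $a_p$ shows that at most $n/4$ of them exceed $C_4^j$. So there are at least $n/4$ good steps, except with probability $2e^{-n}$.

**Step 4: Earlier heads lie in the bulk of later densities.** Apply Lemma 7 with $A=C_4$. For good $p$, let $F_p$ be the first suitable polytope for $\varphi_p$ in a fixed ordering of $\mathcal P$. Call a good step $l$ *marked* if $h_l\in F_l$.

Fix $F\in\mathcal P$. Given $\mathcal F_{l-1}$, a good step $l$ is marked and has $h_l\in F$ with probability at least $\rho\operatorname{vol}(F_l\cap F)$. By the Azuma–Hoeffding inequality and a union bound,
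$$
\#\{l<p\text{ marked}:h_l\in F\}\ge\rho\sum_{l<p\text{ good}}\operatorname{vol}(F_l\cap F)-n^{3/4}
$$
holds for all $p$ and all $F\in\mathcal P$, except with probability $n|\mathcal P|e^{-2\sqrt n}$. By (7), this probability is at most $e^{-\sqrt n}$ for large $t$.

If there are at least $n/4$ good steps, Cauchy–Schwarz gives
$$
\sum_{l,p\text{ good}}\operatorname{vol}(F_l\cap F_p)=\int_{\mathcal B}\Big(\sum_{p\text{ good}}1_{F_p}\Big)^2\ge\frac{\rho^3n^2}{16}.
$$
The diagonal terms contribute at most $n/\rho$. Take $F=F_p$ above and sum over good $p$. For large $t$, outside the exceptional events,
$$
\#\{(l,p):l<p,\ l\text{ marked},\ p\text{ good},\ h_l\in F_p\}\ge\frac{\rho^4n^2}{32}-\frac n2-n^{7/4}\ge\frac{\rho^4n^2}{64}.\tag{9}
$$

**Step 5: Two heads collide.** Choose $r_0\ge\sqrt{C_4}$ so that, for all $r\ge r_0$ and $j\ge1$,
$$
\varepsilon:=e^{-r^2j/2}\le e^{-r}\rho^4C_4^{-j}/128.\tag{10}
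$$
Fix $r\ge r_0$. A marked step $l$ is *alive* at step $p>l$ if $\mathbb E[|w_l|\mid\mathcal F_q]\le2r\sqrt j$ for all $l\le q<p$.

For good $l$, this martingale is at most $r\sqrt j$ at time $l-1$, by (8). By (F4) and Doob's inequality applied to its exponential, it ever exceeds $2r\sqrt j$ with probability at most $\varepsilon$. So, except with probability $e^{-r}$, at most $\rho^4n/128$ marked steps ever fail to be alive.

For good $p$, let $N_p$ count the steps $l$ alive at $p$ with $h_l\in F_p$. Put $N_p=0$ for other $p$. Outside the exceptional events, (9) gives $\sum_pN_p\ge\rho^4n^2/128$.

Let $\mathcal Q=\prod_{i\le j}[-q_i,q_i]\subset\mathcal B$, where $q_i=\min\{1,r/\sqrt{s_i}\}$. By (6),
$$\operatorname{vol}\mathcal Q\ge\min\{1,\ rt^{j/2}/m^2\}.$$
Say that a *collision* occurs at a good step $p$ if $h_p\in F_p+\bar F_p$ and $h_p-h_l\in2\mathcal Q$ for some $l$ alive at $p$. Before the first collision, the boxes $h_l+\mathcal Q$ of alive steps are disjoint, since an overlap would have been a collision at the later of the two steps.

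The function $y\mapsto\operatorname{vol}(\mathcal Q\cap(y+\bar F_p))$ is even and log-concave, so it is largest at $0$. It is supported in $2\mathcal B$ and has integral $\operatorname{vol}\mathcal Q\operatorname{vol}\bar F_p$. Hence $\operatorname{vol}(\mathcal Q\cap\bar F_p)\ge\rho^2\operatorname{vol}\mathcal Q$.

For each $l$ counted by $N_p$, the set $h_l+(\mathcal Q\cap\bar F_p)$ lies in $F_p+\bar F_p$, where $\varphi_p\ge\rho$. If no collision has yet occurred, one therefore occurs at step $p$ with conditional probability at least $\pi_p=\rho^3N_p\operatorname{vol}\mathcal Q$. It follows that
$$1_{\{\text{no collision up to }p\}}\exp\Big(\sum_{q\le p}\pi_q\Big)$$
is a supermartingale. Outside the exceptional events, for large $t$,
$$
\sum_p\pi_p\ge\frac{\rho^7}{2048\,\kappa^2j^4}\min\{m^2,rt^{j/2}\}\ge t^{-j/4}\min\{m^2,rt^{j/2}\}\ge\min\{m,r\}.
$$
So the probability that there is neither an exceptional event nor a collision is at most $e^{-\min\{m,r\}}$.

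**Step 6: The remaining coordinates.** We must show that a collision does not bias the other coordinates toward large values. Let $p$ be good and $l$ alive at $p$, and put $\zeta=(|w_l|^2+|w_p|^2)^{1/2}$. Given $\mathcal F_{p-1}$, this is a convex 1-Lipschitz function of $W$ with mean at most $3r\sqrt j$. By (F1), the function
$$
\varphi^*(y)=\varphi_p(y)\,\mathbb P(\zeta\le4r\sqrt j\mid\mathcal F_{p-1},\,h_p=y)
$$
has a log-concave version. By (F4), $\int(\varphi_p-\varphi^*)\le\varepsilon$.

Let $y\in F_p+\bar F_p$. Then $\varphi_p\ge\rho$ on $y+\bar F_p$. The part of this set where $\varphi^*<\rho/2$ has volume at most $2\varepsilon/\rho<\frac12\operatorname{vol}\bar F_p$. Hence $\varphi^*\ge\rho/2$ at two points symmetric about $y$, and log-concavity gives $\varphi^*(y)\ge\rho/2$.

On the event $h_p\in F_p+\bar F_p$, we thus have
$$\mathbb P(\zeta\le4r\sqrt j\mid\mathcal F_p)\ge\rho C_4^{-j}/2>\varepsilon .$$
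By (F4), this forces $\mathbb E[\zeta\mid\mathcal F_p]\le5r\sqrt j$, and then $\mathbb P(\zeta>6r\sqrt j\mid\mathcal F_p)\le\varepsilon\le e^{-r}$.

Apply this at the first collision, with its earliest partner $l$. If $\zeta\le6r\sqrt j$, then
$$
\mathsf d^2\le4r^2j+\frac{2D'}j\zeta^2\le76r^2D'.
$$

**Step 7: Integration.** Collect the exceptional probabilities, including that of Step 2, and use (7). Under the original law, for all $r\ge r_0$,
$$
\mathbb P(\mathsf d^2>76r^2D')\le3e^{-r}+5e^{-m^{1/4}}.
$$
By (F1) and (6), applied to one fixed pair, the same probability is also at most $C\kappa^2m^8/r^4$. Integrate against $2r\,dr$, using the trivial bound for $r<r_0$, the first bound up to $r=m^4$, and the second beyond. This gives $\mathbb E\mathsf d^2\le C_\kappa D'$. ∎

*Proof of Theorem 1.* Use the notation of Lemma 6, and rotate $g$ so that $S$ is diagonal. A feature with $s_i=0$ almost surely has the same mean under every $P_u$. On the other coordinates, $\Xi=S^{-1/2}\Psi^{\rm T}\tilde B_{X,Z}\Phi$ satisfies the hypotheses of Theorem 3. Therefore
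$$
\bar E^{U|Z}(g)\le\lambda\,\mathbb E\min_{u\ne v}|\mathbb E_{P_u}g-\mathbb E_{P_v}g|^2\le C_\kappa\lambda D_m(s)\le C_\kappa\lambda D_m(\sigma_1^2,\dots,\sigma_k^2).
$$
The three inequalities follow from Lemma 4, Theorem 3 and Cauchy interlacing, respectively.

For the lower bound, put $\ell_u=P_u(z)/P_Z(z)\in[0,\lambda]$ for a fixed $z$. Since $\mathbb E\ell_u=1$, the profile condition gives
$$
\frac{2M_{zz}}{P_Z(z)}\le\mathbb E(\ell_1-\ell_2)^2\le\mathbb E\ell_1^2+\mathbb E\ell_2^2\le2\lambda.
$$
We prove slightly more than is claimed. Suppose $\Psi$ consists of top $k$ eigenvectors of a matrix $\hat M$ with
$$
\omega^2M\preceq\hat M\preceq M,\qquad0<\omega\le1.\tag{11}
$$
Then the ordered eigenvalues of $S$ satisfy $s_i\ge\omega^2\sigma_i^2$. Also,
$$
g(z)^{\rm T}Sg(z)\le\omega^{-2}g(z)^{\rm T}\Psi^{\rm T}\hat M\Psi g(z)\le\omega^{-2}\frac{\hat M_{zz}}{P_Z(z)}\le\frac{\lambda}{\omega^2}.
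$$
Lemma 6 now gives
$$
\bar E^{U|Z}(g)\ge\frac{c\,\omega^3}\lambda D_m(\sigma_1^2,\dots,\sigma_k^2).\tag{12}
$$
Taking $\hat M=M$ and $\omega=1$ proves the theorem. ∎

*Proof of Theorem 2.* By symmetry it suffices to treat $U$. By (12) and the upper bound of Theorem 1, we need only verify (11). Write $B_1=\tilde B_{X,\hat X}$ and $B_2=\tilde B_{X,\hat Y}$. The chain $\hat X\leftrightarrow X\leftrightarrow\hat Y$ gives $\tilde B_{\hat X,\hat Y}=B_2B_1^{\rm T}$, and the nontrivial singular values of $B_1$ lie in $[\omega,1]$.

For $Z=\hat Y$ we have $M=\alpha B_2B_2^{\rm T}$, so (11) holds with $\hat M=\alpha\tilde B_{\hat X,\hat Y}\tilde B_{\hat X,\hat Y}^{\rm T}$.

For $Z=\hat X$ we have $M=\alpha B_1B_1^{\rm T}$, so (11) holds with $\hat M$ equal to $\alpha\omega^2$ times the projection onto $\sqrt{P_{\hat X}}^{\,\perp}$. All normalized feature vectors are top eigenvectors of this matrix. ∎

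## V. Discussion

Second moments alone do not determine good features for multi-valued attributes. Together with log-concavity they determine both the optimal exponent and features that attain it, up to constants. This remains true for attributes of constant strength, with arbitrary directional preference, observed through an arbitrary channel. The number of attribute values enters the law through the rate $2\log m$, which caps the useful contribution of each singular mode at the water level.

The additive formula becomes asymptotically exact in one regime. Suppose $\kappa=1$, pass to the local limit, and let $\sum_{i\le k}\sigma_i^2/(\sigma_1^2\log^2m)\to\infty$. The recently announced dimension-free Poincaré inequality [20] and a union bound then make all pairwise squared distances of the SVD features equal to $(2+o(1))\sum_{i\le k}\sigma_i^2$ with probability tending to one. None of the results above depends on [20].

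We have not determined the best dependence on $\kappa$, $\lambda$ and $\omega$. We also do not treat priors with unbounded likelihood ratios, for which the local metric can vary widely between hypotheses.
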